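\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\def\mc{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf The cost of discarding visits: minimax rates for interval censored data with unknown monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval censored data are routinely reduced to the two visits that bracket the failure time, because the other visits do not enter the likelihood. We show that this reduction changes the minimax rate. Suppose that subjects have at most $M\ge 2$ non-informative visits with an unknown, unrestricted distribution, and that the survival function is Lipschitz in $p\ge0$ covariates. Up to logarithmic factors, the minimax root mean squared error at the visit times is $n^{-1/(2p+4)}$ when only brackets are used, whereas $n^{-1/(p+3)}$ is attainable from the full schedules. Without covariates the rates are $n^{-1/4}$ and $n^{-1/3}$. Every estimator that depends on the data only through the likelihood is therefore polynomially suboptimal in the worst case. We also determine how the exponent varies with the frequency of narrow brackets, and show that quasi-honest interval censored recursive forests with suitably sized, roughly cubical terminal nodes attain it. Finally, any rule that chooses between two fitted models from held-out brackets can incur an error near $\sqrt{\epsilon}$ when one model has error of order $\epsilon=n^{-1/(p+2)}$.
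\end{abstract}

\section{Introduction}
\label{s:intro}

In many follow-up studies a failure can be detected only at a visit. The failure time is then known to lie in the \emph{bracket} $(L,R]$ between the last negative visit and the first positive one. Under non-informative monitoring, the likelihood is the product of the bracket probabilities. The other visits, and the distribution that generated them, drop out. For this reason the nonparametric maximum likelihood estimator (NPMLE) of \citet{turnbull}, and most regression methods developed since, take brackets as their only information about monitoring.

The standard benchmark for these methods is the cube-root rate. It holds for current status data, which have one visit per subject \citep{gw, vdg}. With two visits and a bounded joint visit density, it holds up to logarithmic factors under regularity conditions \citep{gg, birge}; see \citet{groeneboom} for a recent account. \citet{plancade} obtained minimax rates for current status data with a covariate. \citet{pw} characterized minimax risks for functionals when the monitoring distribution is given. For general monitoring distributions the NPMLE is known to be consistent \citep{schick}, but to our knowledge the best possible rate has not been determined.

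Tree-based methods are designed for settings in which little is known about either failure or monitoring \citep{fu, yao}. They face a particular difficulty. A node pools subjects whose failure and monitoring distributions both differ, and this biases the survival estimates and the splits computed in that node \citep{cui}. \citet{cho} proposed interval censored recursive forests (ICRF) to reduce the splitting bias by self-consistent recursion. They proved uniform consistency, without a rate, for a random-split version whose terminal nodes use the NPMLE. They also reported that their validation criteria do not always track the true error, and asked for better ones. Their work raises two questions. How much accuracy can any correction recover from brackets? And how well can any criterion computed from brackets choose between fitted models?

We answer both questions in the minimax sense, up to logarithmic factors. Let the survival function be $\beta$-H\"older in $p$ covariates, with $\beta\le1$, and let each subject have at most $M\ge2$ visits. Suppose that a schedule contains a bracket of probability at most $u$ with chance $O(u^\gamma)$. The value $\gamma=0$ imposes no restriction, and $\gamma=1$ corresponds to a bounded visit density. For every $0\le\gamma<1$, the minimax mean squared error from brackets, measured at the visit times, is
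\begin{equation}
\label{e:rate}
r_n(\gamma)=n^{-(1+\gamma)/(2+\gamma+p/\beta)} .
\end{equation}
From the full schedules, the faster rate $r_n(1)$ is attainable for every $\gamma$. Visits that are irrelevant to the likelihood are thus worth a power of the sample size. This is so even with no covariates and two visits per subject.

The main contribution is the lower bound. Its closest relative is the result of \citet{rr}, who showed that methods ignoring a known selection probability can fail when that probability is a rough function of covariates. The failure found here needs no covariates and occurs in the classical case-II model. Our proof uses the technique of matching moments against a nonsmooth function, due to \citet{lns} and developed by \citet{cl} and \citet{wy}. It also follows \citet{glr} in fixing the observed distribution first and then solving for a non-informative mechanism that explains it. The new ingredient is an arrangement of overlapping brackets that turns many undetectable local changes into a large change of the survival curve. The upper bound uses the entropy method of \citet{vdg} and \citet{ws}.

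Section~\ref{s:setup} sets out the model. Section~\ref{s:forest} bounds the risk of quasi-honest forests, and Section~\ref{s:minimax} gives the matching lower bound. Model selection is treated in Section~\ref{s:select}, and limitations are discussed in Section~\ref{s:discuss}. The proofs are in the Supplementary Materials at the end of the paper.

\section{Data setup and model}
\label{s:setup}

Let $T\ge0$ be a failure time and $X\in[0,1]^p$ a covariate, where $p=0$ means that there is no covariate. Write $F_0(t|x)$ for the conditional distribution function, $S_0=1-F_0$, and $F_0(I|x)$ for the conditional probability of an interval $I$. The \emph{schedule} $U$ is a nonempty finite set of visit times in $(0,\tau]$. It cuts the time axis into the intervals
$$I_1=[0,U_{(1)}],\quad I_2=(U_{(1)},U_{(2)}],\quad\dots,\quad I_{|U|+1}=(U_{(|U|)},\infty),$$
which we call its brackets. The observed bracket $I$ is the one that contains $T$.

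We compare two records of $n$ independent subjects. The \emph{bracket data} consist of $(X,I)$ for each subject, and the \emph{schedule data} consist of $(X,U,I)$.

\begin{assumption}[Non-informative monitoring]
\label{a:monitor}
$T$ and $U$ are conditionally independent given $X$, and $|U|\le M$.
\end{assumption}

\begin{assumption}[H\"older continuity in the covariates]
\label{a:holder}
For some $\beta\in(0,1]$ and $L_S>0$, we have $|S_0(t|x)-S_0(t|x')|\le L_S\|x-x'\|_1^\beta$ for all $t\in[0,\tau]$ and all $x,x'$.
\end{assumption}

\begin{assumption}[Frequency of narrow brackets]
\label{a:narrow}
For some $\gamma\in[0,1]$ and $K\ge8$,
$$\Pr\Big\{\min_j F_0(I_j|X)\le u\Big\}\le Ku^\gamma,\qquad 0<u\le1 .$$
\end{assumption}

Assumption~\ref{a:narrow} is vacuous for $\gamma=0$. To interpret it for $\gamma>0$, suppose that $S_0(\tau|x)$ and the conditional density of $T$ on $[0,\tau]$ are bounded away from zero. The assumption then holds if the shortest bracket has length at most $u$ with probability $O(u^\gamma)$. A bounded joint density of the visits gives $\gamma=1$. Smaller values allow visits to cluster, as with prompt repeat examinations.

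Let $\mc P_\gamma$ be the set of all distributions of $(X,U,T)$ that satisfy Assumptions~\ref{a:monitor}--\ref{a:narrow} for fixed $M,p,\beta,L_S,K,\tau$. Positive constants $c$ and $C$ depend only on these quantities and $\gamma$, and may change from line to line.

The survival function is identified only where visits occur, so we measure error there. Let $V$ be a visit drawn uniformly from $U$. The risk of an estimator is
$$\mc R(\hat S,P)=E\{\hat S(V|X)-S_0(V|X)\}^2,$$
where $(X,V)$ comes from a new subject and the expectation also covers the sample. We also use the integrated absolute error of \citet{cho}, normalized and averaged over the covariate distribution $F_X$:
$$\epsilon^{INT}(\hat S)=\frac1\tau\int\!\!\int_0^\tau|\hat S(t|x)-S_0(t|x)|\,dt\,dF_X(x).$$
Finally, set $\epsilon_n=n^{-1/(2+\gamma+p/\beta)}$, so that $r_n(\gamma)=\epsilon_n^{1+\gamma}$.

\section{Convergence rate of quasi-honest forests}
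\label{s:forest}

\subsection{Forests built from brackets}

A \emph{quasi-honest tree}, in the terminology of \citet{cho}, partitions the covariate space into boxes and reports in each box an NPMLE computed from the brackets that fall in it. Empty boxes may report any distribution. The tree may use a subsample of size at least $n/2$, drawn without replacement and independently of the data. A quasi-honest forest is an average of such trees. We do not apply kernel smoothing.

The partitions may depend on the data in any way. In particular, they may come from any number of ICRF recursions, since recursion affects a quasi-honest forest only through its partitions.

\begin{theorem}[Risk of quasi-honest forests]
\label{t:upper}
Let $\gamma\in[0,1]$. Suppose that every tree of a quasi-honest forest $\hat S_n$ has at most $J$ terminal nodes, each of $\ell_1$-diameter at most $h$. Then, for all large $n$,
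$$\sup_{P\in\mc P_\gamma}\mc R(\hat S_n,P)\le C(\log n)^2\Big\{h^{\beta(1+\gamma)}+(J/n)^{(1+\gamma)/(2+\gamma)}\Big\}.$$
If $h\asymp\epsilon_n^{1/\beta}$ and $J=O(h^{-p})$, the right side is $O\{r_n(\gamma)(\log n)^2\}$.
\end{theorem}

For $p=0$, take $J=1$ and $h=0$; the estimator is then Turnbull's. For $p\ge1$, the node conditions are easy to enforce. Allow a cut only in the middle half of a side longer than $h/p$, and stop when no such side remains. This gives $J\le(4p/h)^p$ for $h\le 1$, whatever statistic is used to choose among the allowed cuts.

The first term of the bound is the cost of pooling within a node, and the second is the cost of estimation. For $\gamma<1$, they exceed the terms $h^{2\beta}$ and $(J/n)^{2/3}$ familiar from current status data. Section~\ref{s:minimax} shows that the resulting exponent cannot be improved.

\subsection{Using the full schedule}

When the schedule is available, each visit provides a current status observation. This is the basis of the pseudolikelihood method of \citet{sb}. One randomly chosen visit per subject is enough to restore the classical rate.

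\begin{corollary}[Rate from schedule data]
\label{c:schedule}
There is a randomized estimator $\tilde S_n$ based on the schedule data such that, for all large $n$,
$$\sup_{P\in\mc P_0}\mc R(\tilde S_n,P)\le C(\log n)^2\,n^{-2/(3+p/\beta)}.$$
\end{corollary}

\section{Minimax rate for bracket data}
\label{s:minimax}

\subsection{The main theorem}

\begin{theorem}[Minimax rate under unknown monitoring]
\label{t:lower}
Let $M\ge2$, $p\ge0$ and $0\le\gamma<1$. For all large $n$,
$$c\,\frac{r_n(\gamma)}{(\log n)^{16}}\ \le\ \inf_{\hat S}\sup_{P\in\mc P_\gamma}\mc R(\hat S,P)\ \le\ C\,r_n(\gamma)(\log n)^2,$$
where the infimum is over all possibly randomized estimators based on the bracket data.

The lower bound holds over a finite family $\mc Q_n\subset\mc P_\gamma$ in which subjects have at most two visits and the conditional density of $V$ given $X$ lies between $1/(2\tau)$ and $2/\tau$ on $[0,\tau]$. For this family,
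$$\inf_{\hat S}\max_{P\in\mc Q_n}E\,\epsilon^{INT}(\hat S)\ge c\,\frac{r_n(\gamma)^{1/2}}{(\log n)^{8}} .$$
When $\gamma=0$, every subject can be given exactly two visits.
\end{theorem}

The second part shows that the slow rate is not caused by a part of the study period being poorly monitored. The following table gives the root mean squared errors for unrestricted monitoring and $\beta=1$, omitting logarithms.

\begin{center}
\begin{tabular}{lcc}
\hline
 & no covariates & $p$ covariates\\
\hline
bracket data, minimax rate & $n^{-1/4}$ & $n^{-1/(2p+4)}$\\
schedule data, attainable rate & $n^{-1/3}$ & $n^{-1/(p+3)}$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{t:lower} has two consequences. First, the likelihood for $F_0$ is a function of the bracket data even when the schedules are recorded. The lower bound therefore applies to the NPMLE, to its smoothed and penalized versions tuned from brackets, and to Bayes estimators whose prior makes $F_0$ independent of the distribution of $(X,U)$. By Corollary~\ref{c:schedule}, all of these are polynomially suboptimal over $\mc P_\gamma$ for schedule data whenever $\gamma<1$.

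Second, among methods that use brackets, the forests of Theorem~\ref{t:upper} already have the optimal exponent. No splitting rule, terminal node rule or amount of recursion can improve it.

\subsection{Idea of the construction}

We describe the case $p=\gamma=0$ informally, ignoring logarithms. Consider three adjacent visit times that enclose probability of order $m$, with visit pairs placed on all three ways of choosing two of them. We call this a \emph{link}. Each of its three brackets is observed with a frequency equal to a failure probability times an unknown monitoring probability. Solving for the failure probability of the link gives, approximately, a function of these frequencies that has a corner.

We place about $1/m$ links along the time axis. Each is observed with probability of order $m^2$, so for $m\approx n^{-1/2}$ it is seen only a few times. The data then reveal low-order moments of the link frequencies, and such moments do not determine the average of a function with a corner. The slope of $F_0$ along a run of links is therefore ambiguous.

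The brackets $[0,R]$ and $(L,\infty)$ are plentiful and might be expected to resolve this ambiguity. However, their frequencies can be held exactly fixed by adjusting the distributions of the first and last visits. The visit pairs can absorb this adjustment over about $m^{-1/2}$ consecutive links. The undetectable change in $F_0$ thus accumulates to $m^{1/2}\approx n^{-1/4}$.

\section{Model selection}
\label{s:select}

Let $S^0=1-F^0$ and $S^1=1-F^1$ be two fitted conditional survival functions, for example a quasi-honest and an exploitative ICRF. We regard them as fixed. A \emph{selection rule} returns one of them after seeing bracket data on $n$ new subjects. Weighted criteria are available when the visit process is modeled \citep{wc}; here it is unknown.

One would like the selected model to have error at most a constant times that of the better model, plus $O(n^{-1/2})$. The next theorem shows that no rule has this property. Part (a) uses a robust test of the type introduced by \citet{lecam}, with the statistic studied by \citet{suresh}.

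\begin{theorem}[Selection from held-out brackets]
\label{t:select}
Let $M\ge2$ and $\gamma=0$, so that $\epsilon_n=n^{-1/(2+p/\beta)}$.
\begin{enumerate}
\item[(a)] Select $S^1$ if the sample mean of
$$A=\frac{F^1(I|X)-F^0(I|X)}{F^1(I|X)+F^0(I|X)}\qquad(0/0=0)$$
is positive, and select $S^0$ otherwise. If one candidate is within $\epsilon\le1$ of $S_0$ in supremum norm, the selected model has risk at most $10M\epsilon+20/n$.
\item[(b)] For all large $n$ there are two candidates with the following property. Under every $P\in\mc Q_n$, one of them is within $5\epsilon_n$ of $S_0$ in supremum norm. Yet every selection rule $\hat S$ has
$$\max_{P\in\mc Q_n}E\,\epsilon^{INT}(\hat S)\ge c\,\epsilon_n^{1/2}(\log n)^{-8}.$$
\end{enumerate}
\end{theorem}

Without covariates, the better model in part (b) has error $O(n^{-1/2})$, while the selected model has expected error near $n^{-1/4}$. The statement covers cross-validated scores, information criteria and estimated inverse probability weights alike, provided that they are computed from brackets.

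\section{Discussion}
\label{s:discuss}

We have determined the minimax exponent for estimating a conditional survival function from brackets under unknown non-informative monitoring. The exponent increases continuously with $\gamma$ and reaches its current status value only at $\gamma=1$. Assumptions that limit the clustering of visits are therefore needed for the cube-root theory of the NPMLE to hold uniformly. The practical implication is that visit schedules are worth keeping, even when the monitoring is known to be non-informative.

The results have several limitations. The upper and lower bounds differ by logarithmic factors, which we have not tried to minimize. The lower bound is asymptotic and its least favorable distributions vary with $n$, so it does not measure the loss in any particular study. For $p\ge1$, their covariate density is bounded but vanishes on part of the cube. Their survival curves are step functions in time. The bound for $\mc R$ persists for curves that are Lipschitz in time, as noted after the proof, but higher smoothness in time may change the exponent. Finally, Theorem~\ref{t:upper} concerns mean squared error and quasi-honest prediction. It gives no rate in supremum norm or for the exploitative rule.

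\section*{Supplementary Materials}

\subsection*{A. Proofs of Theorem \ref{t:upper} and Corollary \ref{c:schedule}}

To avoid confusion with observed intervals, we call a pair of lower and upper bounding functions an \emph{envelope}. We use two published results.

\begin{itemize}
\item For any probability measure, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/a)$ envelopes of $L_2$-width $a$, with $C$ universal \citep[Theorem 2.7.5]{vw}.
\item Let $Y_1,\dots,Y_n$ be independent with density $g_0$, and let $\mc G$ be a class of densities. Let $e^{\mc H(u)}$ be the least number of envelopes $[g^-,g^+]$ with $\|\sqrt{g^+}-\sqrt{g^-}\|_2\le u$ that cover $\mc G$. There are universal positive constants $c_1,\dots,c_4$ such that, if
\begin{equation}
\label{e:ws}
\int_{\delta^2/2^8}^{\sqrt2\delta}\mc H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\delta^2,
\end{equation}
then, outside an event of probability $4e^{-c_2n\delta^2}$, every $g\in\mc G$ with $\|\sqrt g-\sqrt{g_0}\|_2\ge\delta$ has $\prod_i (g/g_0)(Y_i)<e^{-c_1n\delta^2}$ \citep[Theorem 1]{ws}.
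\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:upper}]
By convexity it suffices to treat one tree. The events below hold simultaneously for all admissible partitions, so we may take the subsample to be the whole sample. Put $\ell=\log n$ and $\epsilon=\max(L_Sh^\beta,1/n)$. We may assume $J\le n$ and $\epsilon\le1/2$, since otherwise the bound is trivial.

Let $Y=(X,U,j)$, where $T\in I_j$. With respect to the true law of $(X,U)$ times counting measure, a conditional distribution $F$ gives $Y$ the density $g_F=F(I_j|X)$. Write $g_0$ for the true density. Sums over $j$ run over the brackets of $U$. Splitting the range of $\min_jg_0$ at $a,2a,4a,\dots$ and using Assumption~\ref{a:narrow} gives
\begin{equation}
\label{e:mass}
E\sum_j\frac1{g_0+a}\le Ca^{\gamma-1}\log(e/a),\qquad 0<a\le1/2.
\end{equation}

\textbf{Step 1: entropy.} Let $\mc T$ be the class of conditional distribution functions that are constant in $x$ on each cell of some partition into at most $J$ boxes. Let $\mc G=\{(g_F+g_0)/2:F\in\mc T\}$. Fix $a\le 1/2$ and define a measure $\nu$ by
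$$\int\phi\,d\nu=E\sum_j\ \sum_{t\in U\cap\partial I_j}\frac{\phi(X,t)}{g_0+a}.$$
Let $\bar\nu$ be $\nu$ normalized to have mass one.

Using marginal quantiles, with open and closed ends, choose at most $(CJ/a^2)^{2p}$ boxes such that every box contains one of them whose $\bar\nu$-measure is smaller by at most $a^2/J$. Given $F\in\mc T$, replace each cell by such an inner box. On each inner box, use a monotone-class envelope of width $a$ for the conditional law of $t$ under $\bar\nu$. Outside the inner boxes, use the envelope $[0,1]$. This covers $\mc T$ by at most $\exp[CJ\{1/a+\log(J/a)\}]$ envelopes $[F^-,F^+]$ with $\int(F^+-F^-)^2d\bar\nu\le2a^2$.

Each of these induces a nonnegative envelope $[g^-,g^+]$ for $g_F$. Its width $w$ is at most the sum of $F^+-F^-$ over the visits that bound $I_j$. Moreover,
$$\Big(\sqrt{g^++g_0}-\sqrt{g^-+g_0}\Big)^2\le\min\Big(w,\frac{w^2}{g_0}\Big)\le a1(g_0\le a)+\frac{2w^2}{g_0+a}.$$
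By Assumption~\ref{a:narrow} and \eqref{e:mass}, the integral of the right side is at most $Ca^{1+\gamma}\log(e/a)$. Taking $a=c(u^2/\ell)^{1/(1+\gamma)}$ shows that
$$\mc H(u)\le CJ\ell\,u^{-2/(1+\gamma)}$$
for $u\ge n^{-2}$ in any bounded range. For $n^{-1/2}\le\delta\le1$, the integral in \eqref{e:ws} is thus at most $CJ^{1/2}\ell^{3/2}\delta^{\gamma/(1+\gamma)}$. Hence \eqref{e:ws} holds for
\begin{equation}
\label{e:delta}
\delta^2=C_0\ell^2\big\{\epsilon^{1+\gamma}+(J/n)^{(1+\gamma)/(2+\gamma)}\big\}
\end{equation}
with $C_0$ large. If this exceeds one, there is nothing to prove.

\textbf{Step 2: the likelihood of the fitted tree.} Condition on $X_1,\dots,X_n$. Boxes of diameter at most $h$ pick out at most $n^{2p}$ nonempty index sets. For such a set $B$, let $\bar F_B$ be the average of $F_0(\cdot|X_i)$ over $i\in B$, and write $\bar g=\bar F_B(I_j)$. At $x=X_i$ with $i\in B$, we have $|\bar g-g_0|\le2\epsilon$ and $g_0\le n\bar g$.

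Let $\lambda=1/\ell$. We claim that
$$g_0(g_0/\bar g)^\lambda-g_0+\lambda(\bar g-g_0)\le\frac{C\epsilon^2}{g_0+\epsilon},$$
where the first term is zero if $g_0=0$. For $g_0\ge4\epsilon$ this is Taylor's formula. For $g_0<4\epsilon$ it follows from $(g_0/\bar g)^\lambda\le e$. Since $g_0$ and $\bar g$ both sum to one over $j$,
$$E\big\{(g_0/\bar g)^\lambda(Y_i)\mid X_1,\dots,X_n\big\}\le e^{C\kappa(X_i)},\qquad 
\kappa(x)=E\Big(\sum_j\frac{\epsilon^2}{g_0+\epsilon}\,\Big|\,X=x\Big).$$
Markov's inequality and a union bound show that, with probability at least $1-1/n$, all the sets $B$ satisfy
$$\sum_{i\in B}\log(g_0/\bar g)(Y_i)\le C\ell\Big\{\sum_{i\in B}\kappa(X_i)+\ell\Big\}.$$
The function $\kappa$ is nonnegative and bounded, and $E\kappa(X)\le C\ell\epsilon^{1+\gamma}$ by \eqref{e:mass}. By Bernstein's inequality, $\sum_i\kappa(X_i)\le C\ell(n\epsilon^{1+\gamma}+1)$ with probability at least $1-1/n$.

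In each terminal node, the NPMLE has likelihood at least that of $\bar F_B$. Summing over nodes, the density $\hat g$ of the fitted tree satisfies
$$\sum_i\log(\hat g/g_0)(Y_i)\ge-C\ell^2(n\epsilon^{1+\gamma}+J).$$

\textbf{Step 3: conclusion.} Let $g=(\hat g+g_0)/2\in\mc G$. Since $g/g_0\ge(\hat g/g_0)^{1/2}$, its likelihood ratio is at least $e^{-c_1n\delta^2}$ once $C_0$ is large. Therefore $\|\sqrt g-\sqrt{g_0}\|_2<\delta$ with probability at least $1-C/n$. For fixed $(X,U)$ and any visit $t\in U$,
$$|\hat S(t|X)-S_0(t|X)|\le\frac12\sum_j|\hat g-g_0|=\sum_j|g-g_0|\le2\Big\{\sum_j(\sqrt g-\sqrt{g_0})^2\Big\}^{1/2}.$$
The risk is thus at most $4\delta^2+C/n$, and \eqref{e:delta} gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:schedule}]
Draw $V$ uniformly from each subject's schedule. The status $1(T\le V)$ is determined by $I$. With probability $1/2$, replace it by a fair coin. The result is a sample with the single visit $V$ and with failure distribution $1/4+F_0/2$ on $[0,\tau]$. Both brackets have probability at least $1/4$, so this model belongs to $\mc P_1$. Apply Theorem~\ref{t:upper} with $\gamma=1$ and invert the affine map, which multiplies the risk by four.
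\end{proof}

\subsection*{B. Proof of Theorem \ref{t:lower}}

The upper bound is Theorem~\ref{t:upper}. For the lower bound, we begin with the function that will give the failure probability of a link.

\begin{lemma}
\label{l:link}
Let $0<\eta\le1/16$, $y\in[1/2,3/2]$ and $s,t>0$. The equation
$$\frac{\eta}{s\mu-1}+\frac{y}{t\mu-1}=1$$
has a unique root $\mu=\mu(s,t,y)>\max(1/s,1/t)$. It satisfies
\begin{gather}
|\log\mu(s,t,y)-\log\mu(s',t',y)|\le\max\{|\log(s/s')|,|\log(t/t')|\},\label{e:lip}\\
0\le\mu(1,2,y)-1-\tfrac12(y-1)_+\le\sqrt\eta.\label{e:corner}
\end{gather}
\end{lemma}

\begin{proof}
On the stated range, the left side of the equation decreases strictly from $\infty$ to $0$. The root is nonincreasing in $s$ and $t$, and is homogeneous of degree $-1$ in $(s,t)$. This gives \eqref{e:lip}.

At $(s,t)=(1,2)$ the root exceeds $\mu_0=\max\{1,(1+y)/2\}$. At $\mu_0+\sqrt\eta$, the left side is at most $\sqrt\eta+y/(y+2\sqrt\eta)$, which is at most one because $y+2\sqrt\eta\le2$. This gives \eqref{e:corner}.
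\end{proof}

\textbf{Step 1: parameters and hypotheses.} Throughout, $n$ is large. Set
$$b=2\lceil\log n\rceil,\qquad m=\epsilon_n/b,\qquad\eta=b^{-6},\qquad\rho=(\eta m)^\gamma/b .$$
Let $N$ be the largest multiple of $2b$ such that
\begin{equation}
\label{e:N}
N^2m/\rho\le b^{-3}.
\end{equation}
Since $\gamma<1$, $N$ grows at least as a positive power of $n$, and the two sides of \eqref{e:N} are of the same order. Also $\rho\to0$ and $Nm\to0$.

Let $Q=\lfloor1/(20Nm)\rfloor$. Divide $[0,\tau)$ into $W=Q(2N+1)\asymp1/m$ equal \emph{windows}, closed on the left. Group them into $Q$ consecutive \emph{chains}. The $i$th chain is assigned the level $f=1/4+i/(2Q)$, so consecutive levels are at least $10Nm$ apart.

Number the windows of a chain $v=0,\dots,2N$. For $k=1,\dots,N$, \emph{link} $k$ consists of windows $2k-2$, $2k-1$ and $2k$. Group the links into \emph{blocks} of $b$ consecutive links. Each block has a phase $\theta$, and each link $k$ in that block carries the number
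$$y_k=1+\tfrac12\sin(\theta+2\pi k/b).$$
For $H\in\{0,1\}$, a \emph{configuration of type $H$} assigns to every block a phase in
$$\Theta_H=\{(2j+H)\pi/b:\ j=1,\dots,b\}.$$
The multiset of the $y_k$ in a block depends only on $H$, and their sum is $b$. The formulas for sums of sines in arithmetic progression give
\begin{equation}
\label{e:sines}
\sum_{k\in\text{block}}\tfrac12(y_k-1)_+=
\begin{cases}\frac14\cot(\pi/b),&H=0,\\[2pt] \frac14\csc(\pi/b),&H=1.\end{cases}
\end{equation}
The second value exceeds the first by $\frac14\tan\{\pi/(2b)\}\ge\pi/(8b)$.

\textbf{Step 2: the failure distribution.} Fix a configuration and a chain. Put $s_0^*=s_{2N+1}^*=0$. For $1\le v\le2N$, put $s_v^*=1$ if $v$ is odd and $s_v^*=2$ if $v$ is even. For $v=0,\dots,2N$, define
$$A_v=(1+\rho s^*_{v+1})f,\qquad B_v=(1+\rho s^*_v)(1-f),\qquad \phi_v(z)=\frac{A_v}{z}-\frac{B_v}{1-z}.$$
These do not depend on the configuration. Each $\phi_v$ is strictly decreasing and $C$-Lipschitz on $[1/8,7/8]$, and $\phi_v(f)=\rho(s^*_{v+1}-s^*_v)$. In particular, $\sum_v\phi_v(f)=0$.

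Given $d\in[0,2m]^{2N}$, put $z_v=z_0+d_1+\dots+d_v$, where $z_0$ solves $\sum_v\phi_v(z_v)=0$. This sum is nonnegative at $z_0=f-4Nm$ and nonpositive at $z_0=f$. So there is a unique solution between these values, it is continuous in $d$, and
\begin{equation}
\label{e:z}
|z_v-f|\le4Nm .
\end{equation}
Define $s_v=\rho^{-1}\sum_{u<v}\phi_u(z_u)$ for $v=0,\dots,2N+1$. Then $s_0=s_{2N+1}=0$. By \eqref{e:z} and \eqref{e:N},
\begin{equation}
\label{e:s}
|(s_{v+1}-s^*_{v+1})-(s_v-s^*_v)|\le CNm/\rho,\qquad |s_v-s_v^*|\le Cb^{-3}.
\end{equation}
Let $\mu_k=\mu(s_{2k-1},s_{2k},y_k)$. By Lemma~\ref{l:link},
\begin{equation}
\label{e:mu}
\mu_k=1+\tfrac12(y_k-1)_++O(b^{-3})\le2 .
\end{equation}
Now consider the equations
\begin{equation}
\label{e:fixed}
d_{2k-1}=\frac{m\eta}{s_{2k-1}-1/\mu_k},\qquad d_{2k}=\frac{my_k}{s_{2k}-1/\mu_k},\qquad k=1,\dots,N.
\end{equation}
The two right sides are positive and continuous in $d$. By the definition of $\mu_k$, they add up to $m\mu_k\le2m$. Brouwer's theorem therefore gives a solution $d\in[0,2m]^{2N}$. Fix one for each chain and configuration.

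Let $F$ equal $z_v$ on window $v$ of the chain, and place the remaining probability at time $2\tau$. By \eqref{e:z} and the spacing of the levels, $F$ is a distribution function.

\textbf{Step 3: the monitoring distribution.} In each link, give the three pairs of windows the following positive weights.
\begin{center}
\begin{tabular}{cccc}
\hline
pair & weight & failure probability between & product\\
\hline
$(2k-2,\,2k)$ & $\rho/\mu_k$ & $m\mu_k$ & $\rho m$\\
$(2k-2,\,2k-1)$ & $\rho(s_{2k-1}-1/\mu_k)$ & $d_{2k-1}$ & $\rho m\eta$\\
$(2k-1,\,2k)$ & $\rho(s_{2k}-1/\mu_k)$ & $d_{2k}$ & $\rho my_k$\\
\hline
\end{tabular}
\end{center}
The last column follows from \eqref{e:fixed}. Give the single window $v$ the weight $A_v/z_v$ minus the weights of the pairs that start at $v$. This is $1+o(1)$, uniformly. To generate $U$, choose a single window or a pair, from all chains, with probability proportional to its weight. Then place one visit uniformly and independently in each chosen window. Draw $T$ from $F$ independently of $U$.

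The pairs that span the boundary between windows $v-1$ and $v$ have total weight $\rho s_v$. Hence the weight of pairs starting at $v$, minus the weight of pairs ending at $v$, is $\rho(s_{v+1}-s_v)=\phi_v(z_v)$. The first visit falls in window $v$ with weight $A_v/z_v$, by construction. So the last visit falls there with weight
$$A_v/z_v-\phi_v(z_v)=B_v/(1-z_v).$$
The observed bracket consequently has the following weights:
\begin{itemize}
\item $A_v$ for $[0,R]$ with $R$ in window $v$;
\item $B_v$ for $(L,\infty)$ with $L$ in window $v$;
\item $\rho m$, $\rho m\eta$ and $\rho my_k$ for the three brackets within link $k$.
\end{itemize}
Given this category, the observed endpoints are independent and uniform in their windows.

The normalizing constant $Z=\{1+o(1)\}W$ equals the sum of these observed weights. It is the same for all configurations, because the $y_k$ sum to $b$ in each block. \emph{The distribution of the observed bracket therefore depends on the configuration only through the probabilities $\rho my_k/Z$.}

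The density of $V$ is $\{1+o(1)\}/\tau$, uniformly. To check Assumption~\ref{a:narrow}, note that it is trivial for $u\ge1/8$ and that first and last brackets have probability above $1/8$. A schedule has a middle bracket with chance at most $C\rho$, and by \eqref{e:fixed} that bracket has probability at least $\eta m/2$. For $u\ge\eta m/2$, we have $C\rho\le C(2u)^\gamma/b\le Ku^\gamma$, as required.

\textbf{Step 4: configurations of the same type are close.} Let $(z,s)$ and $(z',s')$ be the solutions on one chain for two configurations of the same type. Put $\Delta=\max_v|z_v-z'_v|$. Then $|s_v-s'_v|\le CN\Delta/\rho$. By \eqref{e:s}, the pair $(s_{2k-1},s_{2k})$ varies by at most $CbNm/\rho$ within a block.

In both configurations, replace these pairs throughout a block by the value of $(s_{2k-1},s_{2k})$ at its first link. The two sums of $\mu(\cdot,\cdot,y_k)$ over the block then coincide, because the multisets of the $y_k$ agree. By \eqref{e:lip}, the increments of $z$ and $z'$ across the block therefore differ by at most $Cbm(N/\rho)(\Delta+bm)$.

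Between any two windows there are at most $N/b$ complete blocks and at most two incomplete ones. The increment over an incomplete block lies in $[0,2bm]$. Thus, by \eqref{e:N},
$$\max_v(z_v-z'_v)-\min_v(z_v-z'_v)\le4bm+Cb^{-3}(\Delta+bm).$$
Since $\sum_v\phi_v(z_v)=\sum_v\phi_v(z'_v)$ and each $\phi_v$ is strictly decreasing, the maximum is nonnegative and the minimum is nonpositive. The left side is therefore at least $\Delta$. For large $n$ it follows that the two distribution functions satisfy
\begin{equation}
\label{e:close}
\sup_t|F(t)-F'(t)|\le5bm=5\epsilon_n .
\end{equation}

\textbf{Step 5: configurations of different types are far apart.} Now let $z$ have type $1$ and $z'$ have type $0$, and put $D=z-z'$. By \eqref{e:sines} and \eqref{e:mu}, $D$ increases across every block by at least
$$m\{\pi/(8b)-Cb^{-2}\}\ge m/(4b).$$
For $0\le v<N$, the stretch from window $v$ to window $v+N$ contains at least $N/(2b)-1$ complete blocks and at most $2b$ further increments. Since $N/b^3\to\infty$,
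$$D_{v+N}-D_v\ge\Big(\frac N{2b}-1\Big)\frac m{4b}-4bm\ge\frac{Nm}{10b^2}.$$
Sum the resulting lower bound on $|D_v|+|D_{v+N}|$ over $v<N$ and over all chains. This gives
\begin{equation}
\label{e:far}
\frac1\tau\int_0^\tau|F-F'|\,dt\ge\delta_n:=\frac{Nm}{30b^2}\asymp(\rho m)^{1/2}b^{-7/2}=\epsilon_n^{(1+\gamma)/2}\,b^{-(9+7\gamma)/2}.
\end{equation}
In particular, $\delta_n\ge c\,r_n(\gamma)^{1/2}(\log n)^{-8}$.

\textbf{Step 6: covariates.} If $p=0$, regard the covariate space as a single cube. Otherwise let $G=\lfloor\frac12\{L_S/(5\epsilon_n)\}^{1/\beta}\rfloor$ and divide $[0,1]^p$ into $G^p$ equal cells. Let $X$ be uniform on the union of the concentric cubes of side $1/(2G)$. Under hypothesis $H$, assign a configuration of type $H$ to each cube, and use its failure and monitoring distributions on that cube.

Extend $F_0(t|x)$ to all $x$ by linear interpolation between cubes in each coordinate, keeping it constant in a coordinate beyond the outermost cubes. Then $F_0(\cdot|x)$ is a convex combination of distribution functions of type $H$. The weight vectors at $x$ and $x'$ are at total variation distance at most $\min(1,2G\|x-x'\|_1)$. By \eqref{e:close},
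$$|F_0(t|x)-F_0(t|x')|\le5\epsilon_n(2G)^\beta\|x-x'\|_1^\beta\le L_S\|x-x'\|_1^\beta .$$
So all these distributions belong to $\mc P_\gamma$. Together, for $H=0$ and $H=1$, they form $\mc Q_n$.

\textbf{Step 7: the hypotheses cannot be distinguished.} Under hypothesis $H$, draw the phases independently and uniformly from $\Theta_H$, one for each combination of a cube and a block. Let $\Pi_H$ be the resulting mixture distribution of the bracket data. By Step 3, it suffices to compare the distributions of the sequence of cubes and bracket categories.

Call an observation \emph{sensitive} if its bracket runs from window $2k-1$ to window $2k$ for some link $k$. The probability that an observation is sensitive and belongs to a given cube and block is
$$G^{-p}\rho mb/Z\le C\epsilon_n^{p/\beta}m^{2+\gamma}\le C/n .$$
Let $\mc E$ be the event that every combination of a cube and a block has fewer than $b$ sensitive observations. There are at most $G^pW\le Cnb$ combinations. Hence
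$$\Pi_H(\mc E^c)\le Cnb\,C^b/b!\to0 .$$

Fix a sequence of cubes and categories in $\mc E$. Given the phases, its probability is a constant, free of the phases and of $H$, times one factor $y_k$ for each sensitive observation. As a function of any one phase, the product of the corresponding factors is a trigonometric polynomial of degree less than $b$. Its average over $\Theta_H$ is its constant term, for either value of $H$. Thus $\Pi_0$ and $\Pi_1$ agree on $\mc E$, and their total variation distance tends to zero.

Given an estimator $\hat S$, decide $H=0$ if its integrated absolute distance from some survival function of hypothesis $0$ is less than $\delta_n/2$. Decide $H=1$ otherwise. By \eqref{e:far}, a wrong decision implies $\epsilon^{INT}(\hat S)\ge\delta_n/2$. The two error probabilities sum to at least $1-o(1)$, so
$$\max_{P\in\mc Q_n}E\,\epsilon^{INT}(\hat S)\ge\delta_n/5 .$$
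The density of $V$ is at least $1/(2\tau)$, so Jensen's inequality gives $\max_{P\in\mc Q_n}\mc R(\hat S,P)\ge\delta_n^2/50$. These are the stated lower bounds.

Finally, let $\gamma=0$. Treat a single window $v$ as the pair $(v,v)$. For every pair, draw the first visit uniformly from the left half of its window and the second uniformly from the right half of its window. Two visits in the same window enclose no probability, so the weights of the observed categories are unchanged. Given the category, the endpoints still have a distribution free of the configuration. The first and last visit weights are $1+o(1)$, so $V$ still has density $\{1+o(1)\}/\tau$. The proof therefore applies with exactly two visits per subject. \qed

\medskip
\noindent\emph{Remark.} The jumps of $F$ can be removed. Insert a visit-free interval at each jump and spread the jump uniformly over it. Give these intervals length $2m$ within a chain, $1/Q$ between chains, and $1$ at the two ends. Their total length is bounded. After time is rescaled, the survival curves are Lipschitz in $t$ with a constant free of $n$. The data and the risk $\mc R$ are unchanged apart from the relabeling of time.

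\subsection*{C. Proof of Theorem \ref{t:select}}

(a) Suppose that $F^0$ is within $\epsilon$ of $F_0$; the other case is symmetric. Write $g^H=F^H(I_j|X)$, $g_0=F_0(I_j|X)$, and
$$\Lambda=E\sum_j\frac{(g^1-g^0)^2}{g^1+g^0}.$$
Since $\sum_j(g^1-g^0)=0$, the statistic $A$ would have mean $-\Lambda/2$ and second moment at most $\Lambda$ if $F^0$ were true. Since $|A|\le1$ and $\sum_j|g_0-g^0|\le2M\epsilon$, under the true distribution
$$EA\le-\Lambda/2+2M\epsilon,\qquad EA^2\le\Lambda+2M\epsilon .$$
The Cauchy--Schwarz inequality gives $E\{S^1(V|X)-S^0(V|X)\}^2\le\Lambda/2$. So $S^1$ has risk at most $\Lambda+2\epsilon^2$, and $S^0$ has risk at most $\epsilon^2$.

If $\Lambda\le8M\epsilon$, both risks are at most $10M\epsilon$. Otherwise $EA\le-\Lambda/4$ and $EA^2\le5\Lambda/4$. By Chebyshev's inequality, the sample mean of $A$ is then nonnegative with probability at most $20/(n\Lambda)$. The selected model thus has risk at most $2\epsilon^2+20/n$.

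(b) Let $F^H$ be the distribution function of any one configuration of type $H$, taken constant in $x$. By \eqref{e:close} and Step 6, it is within $5\epsilon_n$ of every $F_0$ of hypothesis $H$. A selection rule is an estimator based on the bracket data, so Theorem~\ref{t:lower} with $\gamma=0$ applies. \qed

\begin{thebibliography}{99}

\bibitem[Birg\'e(1999)]{birge} Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. \emph{Mathematical Methods of Statistics} 8, 285--298.

\bibitem[Cai and Low(2011)]{cl} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

\bibitem[Cho et al.(2022)]{cho} Cho, H., Jewell, N. P. and Kosorok, M. R. (2022). Interval censored recursive forests. \emph{Journal of Computational and Graphical Statistics} 31, 390--402. arXiv:1912.09983.

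\bibitem[Cui et al.(2022)]{cui} Cui, Y., Zhu, R., Zhou, M. and Kosorok, M. R. (2022). Consistency of survival tree and forest models: splitting bias and correction. \emph{Statistica Sinica} 32, 1245--1267.

\bibitem[Fu and Simonoff(2017)]{fu} Fu, W. and Simonoff, J. S. (2017). Survival trees for interval-censored survival data. \emph{Statistics in Medicine} 36, 4831--4842.

\bibitem[Geskus and Groeneboom(1999)]{gg} Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Annals of Statistics} 27, 627--674.

\bibitem[Gill et al.(1997)]{glr} Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.

\bibitem[Groeneboom(2025)]{groeneboom} Groeneboom, P. (2025). Nonparametric least squares estimators for interval censoring. arXiv:2511.01103.

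\bibitem[Groeneboom and Wellner(1992)]{gw} Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.

\bibitem[Le Cam(1973)]{lecam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1, 38--53.

\bibitem[Lepski et al.(1999)]{lns} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Plancade(2011)]{plancade} Plancade, S. (2011). Estimation of conditional cumulative distribution function from current status data. arXiv:1110.5927.

\bibitem[Polyanskiy and Wu(2019)]{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Robins and Ritov(1997)]{rr} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

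\bibitem[Schick and Yu(2000)]{schick} Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scandinavian Journal of Statistics} 27, 45--55.

\bibitem[Sen and Banerjee(2007)]{sb} Sen, B. and Banerjee, M. (2007). A pseudolikelihood method for analyzing interval censored data. \emph{Biometrika} 94, 71--86.

\bibitem[Suresh(2021)]{suresh} Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. In \emph{Proceedings of AISTATS 2021}.

\bibitem[Turnbull(1976)]{turnbull} Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society B} 38, 290--295.

\bibitem[van de Geer(1993)]{vdg} van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. \emph{Annals of Statistics} 21, 14--44.

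\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wong and Shen(1995)]{ws} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics} 23, 339--362.

\bibitem[Wu and Cook(2022)]{wc} Wu, Y. and Cook, R. J. (2022). Assessing the accuracy of predictive models with interval-censored data. \emph{Biostatistics} 23, 18--33.

\bibitem[Wu and Yang(2016)]{wy} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\bibitem[Yao et al.(2019)]{yao} Yao, W., Frydman, H. and Simonoff, J. S. (2019). An ensemble method for interval-censored time-to-event data. arXiv:1901.04599.

\end{thebibliography}

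\end{document}
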